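# Infinite-Dimensional Convex Quadratic Optimization in poly(m, ln ln 1/ε) Newton-Type Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of a convex quadratic function under \(m\) convex quadratic constraints in a Hilbert space is considered. From a point near the central trajectory with parameter \(\beta_0\), the algorithm of Faybusovich and Moore reaches accuracy \(\varepsilon\le 1/\beta_0\) in \(O(\sqrt m\,L)\) Newton steps, where \(L=\ln(4m/\varepsilon\beta_0)\). We show that, from the same point, \(O(m^4\ln^2(mL))\) steps of the same infinite-dimensional cost suffice. If the constraint functions span a known \(d\)-dimensional space modulo constants, the estimate is \(O(d^4\ln(mL)\ln(dL))\). The constants are absolute, and the solution may be degenerate. Auxiliary finite-dimensional problems, whose size can grow exponentially with \(d\), are solved exactly and are not counted. For coercive problems of bounded condition number the dependence on \(\varepsilon\) is \(\ln\ln(1/\varepsilon)\), which is optimal for deterministic methods built from such steps. The results are applied to linear-quadratic control with quadratic constraints.

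**Key Words.** Control problems, Quadratic constraints, Subspace methods, Complexity estimates.

**AMS Classification.** 90C20, 90C60, 49N10.

## 1. Introduction

In [4] Faybusovich and Moore carried the path-following method of Nesterov and Nemirovsky [12] over to convex quadratic programs with \(m\) quadratic constraints in a Hilbert space. Their main result (Theorem 3.3 of [4]) gives \(O(mL)\) Newton steps for long updates of the barrier parameter and \(O(\sqrt m\,L)\) for short ones. Here \(L=\ln(4m/\varepsilon\beta_0)\) and \(\beta_0\) is the initial parameter. For control problems, each step requires a Riccati equation and linear differential equations with \(m+1\) right-hand sides.

The factor \(\ln(1/\varepsilon)\) is also present in the infinite-dimensional methods of Renegar [15] and of Faybusovich and Tsuchiya [5]. It persists in the recent finite-dimensional improvements. Lee and Sidford [9] and Song and Zhang [16] bring the barrier parameter down to about the number of variables. Jiang, Kyng, and Zöcklein [7] solve linear programs in \(n\) variables with \(O(\ln(n/\varepsilon))\) matrix inversions. The closest earlier result we know is that of Ye [18], who obtained the order \(\ln\ln(1/\varepsilon)\) for one spherical constraint by combining bisection with Newton's method. Renegar's algebraic algorithm [14] has this order for any number of constraints, but is exponential in the number of variables.

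In this paper we show that the number of steps can be made polynomial in \(m\) and \(\ln L\). Under the hypotheses of [4], and for \(\varepsilon\beta_0\le1\), we obtain the estimate \(O(d^4\ln(mL)\ln(dL))\). One can always take \(d=m\), and a smaller \(d\) is allowed when linear relations among the constraint functions are known. For control problems with constant weights in the constraints, \(d\) is bounded in terms of the dimensions of the system, so the dependence on \(m\) also drops exponentially. For coercive problems of bounded condition number we obtain the order \(\ln\ln(1/\varepsilon)\) and a matching lower bound for deterministic methods. For the same problems we give a randomized estimate which is polynomial in the number of active constraints and logarithmic in \(m\).

These estimates count work in the Hilbert space, including every application of an operator and every linear solve. They do not count finite-dimensional computations, which we assume exact. Those are heavier than in [4], and in the main theorem they have polynomial size only for fixed \(d\). The algorithm does not follow the central trajectory. Its estimate is smaller than \(\sqrt m\,L\) for every \(m\) once \(\varepsilon\) is small, and for fixed \(d\) once \(m\) is large. When \(d\) is close to \(m\) and the accuracy is moderate, the estimate of [4] is the better one.

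The inner iteration is a subspace method in the spirit of Hager [6]. The main point is that it can slow down only near \(d\) values of the error, however degenerate the problem is. A separation of scales plays a similar role in the work of Vavasis and Ye [17]. The outer iteration applies the centerpoint method (see Basu and Oertel [1]) to a geometric grid of multipliers. A related halving argument is used for fixed points in [2].

## 2. Duality, Subspace Iterations, and Critical Scales

Let \(X\) be a closed subspace of a real Hilbert space \(H\). Let \(q_i(x)=\frac12\langle x,Q_ix\rangle+\langle a_i,x\rangle+b_i\), \(i=0,\dots,m\), where the \(Q_i\) are bounded, self-adjoint, and nonnegative. We study the problem
\[
q_0(x)\to\min,\qquad x\in x_0+X,\qquad q_i(x)\le0,\quad i=1,\dots,m, \tag{1}
\]
assuming that \(q_i(x_0)<0\) for \(i\ge1\). Its optimal value is \(q^*\). An *\(\varepsilon\)-solution* is a feasible point \(x\) with \(q_0(x)\le q^*+\varepsilon\).

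All gradients are projected onto \(X\), and all operators are compressed to \(X\). The sign \(\preceq\) compares quadratic forms on \(X\). An operator \(\Gamma\) is *coercive* if \(\Gamma\succeq cI\) for some \(c>0\). Constants in \(O(\cdot)\) are absolute.

A *step* consists of the following operations, or some of them:

(a) evaluating all \(q_i(x)\) and \(\nabla q_i(x)\) at one point \(x\in x_0+X\);

(b) solving \(\Gamma\xi=z\) in \(X\) for at most \(m+1\) right-hand sides and one coercive operator
\[
\Gamma=\sum_{i=0}^m\alpha_iQ_i+\sum_{i=1}^m\alpha_i'\,\nabla q_i(y)\otimes\nabla q_i(y),\qquad \alpha_i,\alpha_i'\ge0,\quad y\in\{x,x_0\}; \tag{2}
\]

(c) computing \(O(m^2)\) scalar products, sums, and scalar multiples of vectors.

The Newton step, as it is performed in the control example of [4], is a step in this sense.

For \(\nu\in\mathbb R^m\) and \(\lambda\in\mathbb R^m_+\) put
\[
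q^\nu=\sum_{i=1}^m\nu_iq_i,\qquad Q^\nu=\sum_{i=1}^m\nu_iQ_i,\qquad \mu(x,\lambda)=q_0(x)+q^\lambda(x),\qquad \Gamma_\lambda=Q_0+Q^\lambda .
\]
We suppose that a linear map \(M:\mathbb R^m\to\mathbb R^d\), \(1\le d\le m\), is given such that
\[
M\nu=0\quad\Longrightarrow\quad q^\nu\text{ is constant on }x_0+X. \tag{3}
\]
The choice \(d=m\), \(M=I\) is always possible.

For the rest of this section fix a polytope \(\Lambda\subset\mathbb R^m_+\), a point \(u\in\Lambda\), and \(\kappa\ge1\) such that \(\Gamma_u\) is coercive and
\[
\Gamma_u\preceq\Gamma_\lambda\preceq\kappa\Gamma_u,\qquad\lambda\in\Lambda. \tag{4}
\]
In this section we give \(X\) the scalar product defined by \(\Gamma_u\), and refer norms, gradients, and Hessians to it. Thus \(I\preceq\Gamma_\lambda\preceq\kappa I\). We write \(\|\xi\|_\lambda^2=\langle\Gamma_\lambda\xi,\xi\rangle\).

The function \(F_\Lambda(x)=\max_{\lambda\in\Lambda}\mu(x,\lambda)\) is the maximum of finitely many strongly convex quadratic functions. It attains its minimum \(F_\Lambda^*\) on \(x_0+X\) at a unique point \(\bar x\). By the optimality condition, there is \(\bar\lambda\in\Lambda\) with \(\nabla\mu(\bar x,\bar\lambda)=0\) and \(\mu(\bar x,\bar\lambda)=F_\Lambda^*\). Since \(F_\Lambda\ge\mu(\cdot,\bar\lambda)\),
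\[
\|x-\bar x\|\le r(x):=\bigl[2(F_\Lambda(x)-F_\Lambda^*)\bigr]^{1/2}. \tag{5}
\]

Given \(x\in x_0+X\), choose \(\lambda\in\Lambda\) minimizing \(\|\nabla\mu(x,\lambda)\|\) and set
\[
V=\Gamma_\lambda^{-1}\operatorname{span}\{\nabla q_0(x),\dots,\nabla q_m(x)\},\qquad x^+=\arg\min\{F_\Lambda(z):z\in x+V\}. \tag{6}
\]
We call \(x\mapsto x^+\) a *subspace iteration* for \(\Lambda\).

**Proposition 2.1.** *A subspace iteration requires at most \(d+3\) steps.*

**Proof.** One step with the operator \(\Gamma_u\) gives the Gram matrix of the gradients, and hence \(\lambda\). A second step gives a basis \(v_1,\dots,v_s\) of \(V\), where \(s\le d+1\) by (3). A step at \(x+v_j\) gives the vectors \(Q_iv_j=\nabla q_i(x+v_j)-\nabla q_i(x)\) and the numbers \(\langle Q_iv_j,v_l\rangle\), \(\langle\nabla q_i(x),v_j\rangle\). After these \(s\) steps the restrictions of all \(q_i\) to \(x+V\) are known, and (6) is a finite-dimensional convex problem. \(\square\)

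**Proposition 2.2.** *Let \(\xi=\bar x-x\) and \(D=\min_{v\in V}\|\xi-v\|_\lambda\). Then*
\[
r(x^+)^2\le\min\bigl\{(1-\kappa^{-2})\,r(x)^2,\ \ \kappa^2\|\xi\|^2,\ \ 2\kappa^{3/2}r(x)D\bigr\}. \tag{7}
\]

**Proof.** Let \(\eta\) be the projection of \(\xi\) onto \(V\) in the norm \(\|\cdot\|_\lambda\). By (6), \(\langle\nabla q_i(x),\eta\rangle=\langle\nabla q_i(x),\xi\rangle\) for all \(i\). Hence, for \(\lambda'\in\Lambda\) and \(0\le t\le1\),
\[
\mu(x+t\eta,\lambda')=(1-t)\mu(x,\lambda')+t\mu(\bar x,\lambda')+\frac t2\bigl(t\|\eta\|_{\lambda'}^2-\|\xi\|_{\lambda'}^2\bigr). \tag{8}
\]
By (4),
\[
\|\eta\|_{\lambda'}\le\sqrt\kappa\,\|\eta\|_\lambda\le\sqrt\kappa\,\|\xi\|_\lambda\le\kappa\|\xi\|.
\]
For \(t=\kappa^{-2}\) the last term of (8) is therefore nonpositive, which gives the first bound. For \(t=1\) we obtain
\[
r(x^+)^2\le\max_{\lambda'\in\Lambda}\bigl(\|\eta\|_{\lambda'}^2-\|\xi\|_{\lambda'}^2\bigr).
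\]
The difference on the right is at most \(\kappa^2\|\xi\|^2\). It is also at most \(2\|\eta\|_{\lambda'}\|\eta-\xi\|_{\lambda'}\le2\kappa\|\xi\|\sqrt\kappa\,D\). It remains to use (5). \(\square\)

The next proposition shows that \(D\) is much smaller than \(r(x)\), unless \(r(x)\) is close to one of \(d\) critical scales. The iteration does not need to know these scales.

**Proposition 2.3.** *There is a set \(\Sigma\) of at most \(d\) positive numbers, independent of \(x\), such that whenever \(r=r(x)>0\),*
\[
r(x^+)^2\le6\sqrt d\,\kappa^{5/2}\rho(r)\,r^2,\qquad \rho(r)=\max_{\sigma\in\Sigma}\min\Bigl\{\frac r\sigma,\frac\sigma r\Bigr\}. \tag{9}
\]
*Here \(\rho=0\) if \(\Sigma\) is empty.*

**Proof.** By (3), the seminorms \(\|Q^\nu\|\) and \(b(\nu)=\|\nabla q^\nu(\bar x)\|\) are defined on \(\mathbb R^m/\ker M\), a space of dimension at most \(d\). The second one is Euclidean. By John's theorem [8], applied modulo the null space of the first, there is a Euclidean seminorm \(a\) with
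\[
\|Q^\nu\|\le a(\nu)\le\sqrt d\,\|Q^\nu\|.
\]
Two nonnegative quadratic forms can be diagonalized simultaneously. Thus, in suitable coordinates \(z_l\) on the quotient,
\[
a(\nu)^2=\sum_lA_l^2z_l^2,\qquad b(\nu)^2=\sum_lB_l^2z_l^2,\qquad A_l,B_l\ge0.
\]
Put \(\Sigma=\{B_l/A_l:A_lB_l\ne0\}\).

Now take \(\nu=\lambda-\bar\lambda\) and \(\xi=\bar x-x\). Since \(\nabla\mu(\bar x,\bar\lambda)=0\),
\[
\nabla q^\nu(\bar x)=\nabla\mu(\bar x,\lambda)=\nabla\mu(x,\lambda)+\Gamma_\lambda\xi. \tag{10}
\]
By the choice of \(\lambda\) and (5), \(\|\nabla\mu(x,\lambda)\|\le\|\nabla\mu(x,\bar\lambda)\|=\|\Gamma_{\bar\lambda}\xi\|\le\kappa r\). Hence \(b(\nu)\le2\kappa r\). Also \(a(\nu)\le\sqrt d\,\kappa\) by (4).

Write \(\nu=\nu'+\nu''\), where \(\nu'\) carries the coordinates with \(B_l>rA_l\) and \(\nu''\) carries the others. In the first group \(rA_l\le\rho(r)B_l\), and in the second \(B_l\le\rho(r)rA_l\). Consequently,
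\[
r\,a(\nu')+b(\nu'')\le\rho(r)\bigl(b(\nu)+r\,a(\nu)\bigr)\le3\sqrt d\,\kappa\,\rho(r)\,r.
\]
We can rewrite (10) as
\[
\Gamma_\lambda\xi=\bigl[\nabla q^{\nu'}(x)-\nabla\mu(x,\lambda)\bigr]+Q^{\nu'}\xi+\nabla q^{\nu''}(\bar x).
\]
The vector in brackets belongs to \(\Gamma_\lambda V\), and \(\|\Gamma_\lambda^{-1}z\|_\lambda\le\|z\|\) for all \(z\in X\). Therefore \(D\le r\,a(\nu')+b(\nu'')\), and (9) follows from the third bound in (7). \(\square\)

**Corollary 2.1.** *Let \(0<\theta\le1\). From any starting point,*
\[
O\bigl(d\,[\kappa^2\ln(2d\kappa)+\ln\ln(3/\theta)]\bigr) \tag{11}
\]
*subspace iterations reduce \(F_\Lambda-F_\Lambda^*\) to at most \(\theta\) times its initial value.*

**Proof.** Let \(t_j\) be the value of \(-\ln r\) at the \(j\)th iterate. We may assume that \(t_0\) is finite and \(\Sigma\ne\emptyset\). Put \(\ell=\frac12\ln(1/\theta)\) and \(c=\ln(6\sqrt d\,\kappa^{5/2})>1\). We count the indices \(j\) with \(t_{j+1}<t_0+\ell\). If \(D_j\) is the distance from \(t_j\) to the set \(-\ln\Sigma\), then (7) and (9) give
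\[
t_{j+1}-t_j\ge\max\Bigl\{\frac1{2\kappa^2},\ \frac{D_j-c}2\Bigr\}.
\]
Assign each index \(j\) to a point \(\tau\in-\ln\Sigma\) nearest to \(t_j\), and fix \(\tau\). At most \(8c\kappa^2+1\) of its indices have \(D_j\le2c\). The others satisfy \(t_{j+1}-t_j\ge D_j/4\), and hence \(2<D_j<4\ell\). For an integer \(s\ge1\), each of the two intervals \(2^s\le|t-\tau|<2^{s+1}\) contains at most four of these \(t_j\). Thus \(1+d[8c\kappa^2+1+8\log_2(2+4\ell)]\) iterations suffice. \(\square\)

**Remark.** The usual proof of quadratic convergence does not apply uniformly to the dual function \(g(\lambda)=\min_x\mu(x,\lambda)\), even under (4). Take \(X=H=\mathbb R\), \(q_0=\frac12(x-1)^2\), \(q_1=\frac12(x+1)^2-1\), and \(q_2=\frac12x^2-1\). Then
\[
\partial^2g/\partial\lambda_2^2=-(1-\lambda_1)^2/(1+\lambda_1+\lambda_2)^3,
\]
which vanishes exactly when \(\lambda_1=1\). Thus the Hessians of \(g\) at nearby points are not comparable, and the scaled Lipschitz condition of [19] fails. Proposition 2.3 needs no condition of this kind.

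## 3. Complexity Estimates

We return to the original scalar product. Suppose first that \(Q_0\) is coercive and that, for a known \(\chi\ge1\),
\[
q_0(x_0)-q^*\le1,\qquad q_i(x_0)=-1,\qquad Q_i\preceq\chi Q_0,\qquad i=1,\dots,m. \tag{12}
\]
The first two conditions are normalizations, and \(\chi\) is a condition number. Theorem 3.2 will remove these assumptions.

Problem (1) now has a unique solution \(x^*\). Slater's condition provides a Lagrange multiplier \(\lambda^*\ge0\), so that, with \(\|\xi\|_0^2=\langle Q_0\xi,\xi\rangle\),
\[
\mu(x,\lambda^*)\ge q^*+\tfrac12\|x-x^*\|_0^2,\qquad x\in x_0+X. \tag{13}
\]
Set \(\Lambda_0=\{\lambda\ge0:\sum\lambda_i\le1\}\) and \(F=F_{\Lambda_0}\). This polytope satisfies (4) with \(u=0\) and \(\kappa=1+\chi\).

**Proposition 3.1.** *We have \(\lambda^*\in\Lambda_0\), and \(F\) attains its minimum \(q^*\) at \(x^*\). If \(y\in x_0+X\), \(F(y)\le q^*+\varepsilon\), and \(v=\max\{0,q_1(y),\dots,q_m(y)\}\), then \(z=(y+vx_0)/(1+v)\) is an \(\varepsilon\)-solution.*

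**Proof.** Taking \(x=x_0\) in (13) gives \(\sum\lambda_i^*\le1\). Hence \(F\ge\mu(\cdot,\lambda^*)\ge q^*=F(x^*)\). By convexity, \(q_i(z)\le0\) for \(i\ge1\). Since \(F(y)=q_0(y)+v\), convexity also gives
\[
(1+v)(q_0(z)-q^*)\le q_0(y)-q^*+v\le\varepsilon.\qquad\square
\]

**Corollary 3.1.** *Let \(Q_0\) be coercive, let (12) hold, and let \(0<\varepsilon\le1\). An \(\varepsilon\)-solution can be found in \(O(d^2[\chi^2\ln(2d\chi)+\ln\ln(3/\varepsilon)])\) steps.*

**Proof.** Apply Corollary 2.1 to \(\Lambda_0\), starting at \(x_0\) with \(\theta=\varepsilon\). Then use Propositions 2.1 and 3.1. \(\square\)

The auxiliary problems in Corollary 3.1 are convex and have size polynomial in \(m\). Our next goal is to make the dependence on \(\chi\) doubly logarithmic as well.

Write \(\nu\le_M\nu'\) if \(M(\nu'-\nu)\in M(\mathbb R^m_+)\). By (3), this implies \(Q^\nu\preceq Q^{\nu'}\). Let \(J=\lceil\log_2(m\chi)\rceil\) and \(\mathbf 1=(1,\dots,1)\). For \(u\in\Lambda_0\) put
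\[
\Lambda(u)=\{\lambda\in\Lambda_0:\ u\le_M\lambda\le_M2u+2^{-J}\mathbf 1\},\qquad F_u=F_{\Lambda(u)}.
\]
Let \(S_0\) consist of the points of \(\Lambda_0\) with at most \(d\) nonzero coordinates, each of which belongs to \(\{1,2^{-1},\dots,2^{-J}\}\). Then
\[
|S_0|\le(1+m(J+1))^d. \tag{14}
\]

**Proposition 3.2.**

(i) *The polytope \(\Lambda(u)\) contains \(u\) and satisfies (4) with \(\kappa=2\).*

(ii) *For fixed \(x\), the function \(u\mapsto F_u(x)\) is concave on \(\Lambda_0\) and depends only on \(Mu\).*

(iii) *There is \(p^*\in S_0\) with \(\lambda^*\in\Lambda(p^*)\).*

**Proof.** Clearly \(u\in\Lambda(u)\). Since \(2^{-J}\sum_{i\ge1}Q_i\preceq Q_0\), every \(\lambda\in\Lambda(u)\) satisfies \(Q^u\preceq Q^\lambda\preceq2Q^u+Q_0\). This proves (i).

The set of pairs \((u,\lambda)\) with \(\lambda\in\Lambda(u)\) is convex, \(\mu\) is affine in \(\lambda\), and \(\Lambda(u)\) depends only on \(Mu\). This proves (ii).

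For (iii), minimize \(\sum\nu_i\) subject to \(\nu\ge0\) and \(M\nu=M\lambda^*\). A basic optimal solution \(\nu\) has at most \(d\) nonzero coordinates and lies in \(\Lambda_0\). Round each coordinate down to the set \(\{0,2^{-J},\dots,2^{-1},1\}\). The resulting point \(p^*\in S_0\) satisfies \(p^*\le\nu\le2p^*+2^{-J}\mathbf 1\) coordinatewise. Hence \(\lambda^*\in\Lambda(p^*)\). \(\square\)

The following lemma is a form of the classical centerpoint theorem (see, for example, [1]).

**Lemma 3.1.** *For every nonempty \(S\subset S_0\) there is \(u\in\operatorname{conv}S\), determined by \(S\) and \(M\), such that for all \(x\in x_0+X\),*
\[
|\{p\in S:F_p(x)>F_u(x)\}|\le\frac d{d+1}|S|.
\]

**Proof.** Call \(T\subset S\) large if \(|T|>d|S|/(d+1)\). Any \(d+1\) large sets have a common element. By Helly's theorem in \(\mathbb R^d\), the sets \(\operatorname{conv}M(T)\), with \(T\) large, have a common point. Since \(S\) is large, this point is \(Mu\) for some \(u\in\operatorname{conv}S\). By Proposition 3.2(ii), \(F_u(x)\ge\min_{p\in T}F_p(x)\) for every large \(T\). Thus the set in the statement is not large. \(\square\)

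We can now describe the algorithm. Put \(\theta=\varepsilon/(1+\chi)^2\) and \(S=S_0\). While \(S\) is nonempty, perform the following *outer iteration*.

1. Choose \(u\) by Lemma 3.1.
2. Starting at \(x_0\), perform the number of subspace iterations for \(\Lambda(u)\) given by Corollary 2.1 for this \(\theta\) and \(\kappa=2\). Call the result \(x\).
3. Delete from \(S\) every \(p\) with \(F_p(x)\le F_u(x)\).
4. Apply to \(x\) one subspace iteration for \(\Lambda_0\), and record the result \(y\).

At the end, apply Proposition 3.1 to the recorded point with the least value of \(F\). Observe that item 3 uses only the numbers \(q_i(x)\).

**Theorem 3.1.** *Let \(Q_0\) be coercive, let (12) hold, and let \(0<\varepsilon\le1\). The algorithm finds an \(\varepsilon\)-solution in*
\[
O\bigl(d^4\,\ln(2m\ln(3\chi))\,\ln(2d\ln(3\chi/\varepsilon))\bigr) \tag{15}
\]
*steps.*

**Proof.** By Lemma 3.1 and (14), the number of outer iterations is at most
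\[
1+(d+1)\ln|S_0|=O\bigl(d^2\ln(2m\ln(3\chi))\bigr).
\]
By Proposition 2.1 and (11), each requires \(O(d^2\ln(2d\ln(3\chi/\varepsilon)))\) steps. This gives (15).

For every \(u\) we have \(\min F_u\le F_u(x^*)\le q^*\) and \(F_u(x_0)\le q_0(x_0)\le q^*+1\). Therefore the point \(x\) of item 2 satisfies
\[
F_u(x)\le(1-\theta)\min F_u+\theta F_u(x_0)\le q^*+\theta.
\]
Consider the outer iteration in which \(p^*\) is deleted. There
\[
\mu(x,\lambda^*)\le F_{p^*}(x)\le F_u(x)\le q^*+\theta,
\]
so that \(\|x-x^*\|_0^2\le2\theta\) by (13). The second bound in (7), applied to \(\Lambda_0\), gives \(F(y)-q^*\le(1+\chi)^2\theta=\varepsilon\). The result follows from Proposition 3.1. \(\square\)

We now drop (12) and the coercivity of \(Q_0\), and pass to the setting of [4]. For \(\beta_0>0\) let
\[
f(x)=\beta_0q_0(x)-\sum_{i=1}^m\ln(-q_i(x)).
\]
Let \(\gamma\) be the Hessian of \(f\) at \(x_0\), and let \(\|\xi\|_\gamma^2=\langle\gamma\xi,\xi\rangle\). We assume that
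\[
\gamma\text{ is coercive},\qquad |Df(x_0)\cdot\xi|\le\tfrac13\|\xi\|_\gamma,\quad\xi\in X. \tag{16}
\]
The first condition is part of the standing assumptions of [4]. The second is the starting condition of [4], which says that the Newton decrement is at most \(\frac13\). The next estimate is of a standard type [12], and we include its short proof.

**Proposition 3.3.** *Under (16), every feasible \(x\) with \(q_0(x)\le q_0(x_0)\) satisfies*
\[
\|x-x_0\|_\gamma\le4m,\qquad q_0(x_0)-q_0(x)\le3m/\beta_0.
\]

**Proof.** Scaling the constraints changes \(f\) by a constant, so we may take \(q_i(x_0)=-1\) for \(i\ge1\). Put \(\xi=x-x_0\), \(c_i=\langle Q_i\xi,\xi\rangle\), and
\[
z_0=\beta_0\bigl(q_0(x_0)-q_0(x)+c_0/2\bigr),\qquad z_i=-q_i(x)+c_i/2\quad(i\ge1),\qquad Z=\sum_{i=0}^mz_i.
\]
All \(z_i\) are nonnegative. We have \(\beta_0\langle\nabla q_0(x_0),\xi\rangle=-z_0\) and \(\langle\nabla q_i(x_0),\xi\rangle=1-z_i\) for \(i\ge1\). Thus \(Df(x_0)\cdot\xi=m-Z\), and \(Z\le m+\|\xi\|_\gamma/3\) by (16). Moreover,
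\[
\|\xi\|_\gamma^2=\beta_0c_0+\sum_{i=1}^m\bigl(c_i+(1-z_i)^2\bigr)\le2z_0+\sum_{i=1}^m(1+z_i^2)\le m+1+Z^2.
\]
Hence \(\|\xi\|_\gamma\le\frac52m+\|\xi\|_\gamma/3\). It follows that \(\|\xi\|_\gamma\le4m\) and \(z_0\le Z\le3m\). \(\square\)

We arrive at the main result.

**Theorem 3.2.** *Suppose that (3) and (16) hold. Let \(0<\varepsilon\le1/\beta_0\) and \(L=\ln(4m/\varepsilon\beta_0)\). There is a deterministic algorithm which finds an \(\varepsilon\)-solution of (1) using*
\[
O\bigl(d^4\ln(mL)\ln(dL)\bigr) \tag{17}
\]
*steps, together with exact finite-dimensional computations. In particular, \(O(m^4\ln^2(mL))\) steps suffice under (16) alone.*

**Proof.** Scale the constraints, and the columns of \(M\) accordingly, so that \(q_i(x_0)=-1\). Then \(Q_i\preceq\gamma\) for \(i\ge1\). Put
\[
\Delta=\frac{3m}{\beta_0},\qquad \eta=\frac{\varepsilon}{16m^2},\qquad \tilde q_0(x)=q_0(x)+\frac\eta2\|x-x_0\|_\gamma^2.
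\]
Let \(\tilde q^*\) be the minimum of \(\tilde q_0\) on the feasible set. By Proposition 3.3,
\[
q^*\le\tilde q^*\le q^*+\varepsilon/2,\qquad \tilde q_0(x_0)-\tilde q^*\le\Delta.
\]
The cost function \(\tilde q_0/\Delta\) has a coercive Hessian and satisfies (12) with \(\chi=\Delta/\eta\). Its gradient at \(x\) is a linear combination of the vectors \(\nabla q_i(x)\) and \(\nabla q_i(x_0)\). The corresponding operators \(\Gamma_\lambda\) have the form (2) with \(y=x_0\). Thus each step of the algorithm for the new problem is a step for (1).

Apply Theorem 3.1 with accuracy \(\varepsilon'=\varepsilon/(2\Delta)\). It returns a feasible point \(z\) with
\[
q_0(z)\le\tilde q_0(z)\le\tilde q^*+\varepsilon/2\le q^*+\varepsilon.
\]
Finally, \(L\ge\ln4\) and \(\ln(3\chi/\varepsilon')=\ln\bigl(864m^4/(\varepsilon\beta_0)^2\bigr)\le5L\). Hence (15) gives (17). \(\square\)

**Remark.** By (3), each step above needs only \(d+1\) right-hand sides. If these are counted separately, (17) is multiplied by \(d+1\).

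We next consider problems with many unrelated constraints, of which few are active. The proof combines Corollary 2.1 with the gradient mapping for minimax problems [11, Section 2.3]. Random sampling as a source of logarithmic dependence on \(m\) is familiar from Clarkson [3].

**Theorem 3.3.** *Let \(Q_0\) be coercive, let (12) hold, and let \(0<\varepsilon\le1\). Suppose that at most \(k\) constraints are active at \(x^*\), where \(1\le k\le m\) is known. There is a randomized algorithm which always returns an \(\varepsilon\)-solution and whose expected number of steps is*
\[
O\bigl(k^3\ln(2m)\,[\chi^2\ln(2k\chi)+\ln\ln(3/\varepsilon)]\bigr).
\]
*Its finite-dimensional computations involve a list of \(\binom mk\) sets.*

**Proof.** Put \(\kappa=1+\chi\). For \(I\subset\{1,\dots,m\}\), let \(\Lambda_I\) consist of the points of \(\Lambda_0\) supported in \(I\). Let \(F_I=F_{\Lambda_I}\) and \(\Delta_I=q^*-\min F_I\ge0\). Some \(k\)-element set \(I^*\) contains the support of \(\lambda^*\), and \(\Delta_{I^*}=0\) by (13).

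Denote by \(l_I(x)\) and \(h_I(x)\) the values of
\[
\min_{\xi\in X}\Bigl\{\max_{\lambda\in\Lambda_I}\bigl[\mu(x,\lambda)+\langle\nabla\mu(x,\lambda),\xi\rangle\bigr]+\frac s2\|\xi\|_0^2\Bigr\} \tag{18}
\]
for \(s=1\) and \(s=\kappa\), respectively. We omit the index when \(I=\{1,\dots,m\}\). The minimizers lie in the span of the vectors \(Q_0^{-1}\nabla q_i(x)\), so one step determines these values for all \(I\). We have
\[
l_I(x)\le\min F_I\le h_I(x)\le(1-\kappa^{-1})F_I(x)+\kappa^{-1}l_I(x). \tag{19}
\]
The first two inequalities follow from (4). For the last, divide the minimizer for \(s=1\) by \(\kappa\) and use convexity.

Write \(E(x)=F(x)-q^*\). A *gradient step* replaces \(x\) by \(x+\xi\), where \(\xi\) is the minimizer defining \(h(x)\). Then \(F(x+\xi)\le h(x)\). Using (19), and also the trial vector \(x^*-x\) in (18), we obtain
\[
E(x+\xi)\le\min\Bigl\{(1-\kappa^{-1})E(x),\ \frac\kappa2\|x-x^*\|_0^2\Bigr\},\qquad l(x)\ge q^*-(\kappa-1)E(x). \tag{20}
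\]

Start with the list of all \(k\)-element sets. In each round choose \(I\) uniformly from the list. Apply Corollary 2.1 to \(\Lambda_I\), retaining only the constraints in \(I\), with starting point \(x_0\), \(d=k\), and \(\theta=\varepsilon\). The result \(x\) satisfies \(F_I(x)-\min F_I\le\varepsilon(1+\Delta_I)\). Also \(F_I(x^*)-\min F_I=\Delta_I\). Applying (5) to both points gives
\[
\|x-x^*\|_0^2\le12G,\qquad G=\max\{\Delta_I,\varepsilon\}.
\]
By (20), \(1+\lceil\kappa\ln(12\kappa^3)\rceil\) gradient steps lead to a point \(y\) with \(E(y)\le G/(2\kappa^2)\). If \(F(y)-l(y)\le\varepsilon\), stop and apply Proposition 3.1. Otherwise delete all sets \(I'\) with \(h_{I'}(y)<l(y)\).

By (19), the stopping test is valid and \(I^*\) is never deleted. If \(\Delta_I\le\varepsilon\), then \(F(y)-l(y)\le\kappa E(y)\le\varepsilon\), and the algorithm stops. If \(\Delta_I>\varepsilon\), then every \(I'\) with \(\Delta_{I'}\ge\Delta_I\) satisfies
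\[
h_{I'}(y)\le q^*+E(y)-\Delta_I/\kappa<q^*-(\kappa-1)E(y)\le l(y).
\]
Thus a round which does not stop deletes all such sets.

Let \(H_n\) be the \(n\)th harmonic number, with \(H_0=0\). Since \(1+n^{-1}\sum_{j<n}H_j=H_n\), induction shows that a list of length \(n\) requires at most \(H_n\) rounds in expectation. Initially \(H_n\le1+k\ln m\). By Proposition 2.1 and (11), each round requires \(O(k^2[\kappa^2\ln(2k\kappa)+\ln\ln(3/\varepsilon)])\) steps. \(\square\)

It remains to show that the double logarithm cannot be removed. Call a deterministic method *admissible* if it starts from the vectors \(x_0,a_0,\dots,a_m\), obtains new vectors only by linear combinations and steps, and returns a vector so obtained. Its decisions may depend only on the given scalars and on the values and scalar products it computes. We use a resisting oracle in the sense of [10]. For a lower bound of the same order in polynomial root finding, see [13].

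**Theorem 3.4.** *There is a family of problems with \(m=1\) and coercive \(Q_0\), satisfying (12) with \(\chi=12\) and (16) with \(\beta_0=\frac12\), which has the following property. For sufficiently small \(\varepsilon\), every admissible method that finds \(\varepsilon\)-solutions on this family needs \(\Omega(\ln\ln(1/\varepsilon))\) steps on one of its members.*

**Proof.** For a measurable function \(w\) with \(|w-1|\le\frac12\), take \(H=X=L^2([1,2],w\,dt)\), \(x_0=0\), and
\[
q_0(x)=\int_1^2\bigl(\tfrac12tx^2-x\bigr)w\,dt,\qquad q_1(x)=6\int_1^2x^2w\,dt-1.
\]
Here \(Q_0\succeq I\), \(Q_1=12I\), \(q^*\ge-\frac34\), and \(\|a_0\|^2\le\frac32\). This gives (12) and (16). If \(s>0\) satisfies
\[
\int_1^2(t+s)^{-2}w\,dt=\tfrac16, \tag{21}
\]
then \(x^*=1/(t+s)\). Equation (21) holds for \(w_0=1\), \(s_0=1\).

Apart from linear combinations and scalar products, a step reduces to a bounded number of elementary operations. Each is a multiplication by \(t\) or a division by \(\omega(t)=\alpha t+1-\alpha\), where \(0\le\alpha\le1\). The rank-one term in (2) is handled by the Sherman–Morrison formula. Let \(\omega_j\) be the divisor in the \(j\)th operation, with \(\omega_j=1\) for a multiplication, and let \(\Pi_j=\omega_1\cdots\omega_j\). After \(j\) operations, every known vector is \(p/\Pi_j\) for a polynomial \(p\) of degree at most \(j\).

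There is an absolute constant \(c\in(0,1)\) such that, for \(s\in[\frac12,\frac32]\), \(r\in\{1,2\}\), and \(\deg p\le rj\),
\[
\int_1^2\bigl|(t+s)^{-r}-p/\Pi_j^r\bigr|\,dt\ge c^{j+1}|\Pi_j(-s)|^r. \tag{22}
\]
Indeed, the numerator \(N=\Pi_j^r-(t+s)^rp\) has degree at most \(2j+2\), and \(N(-s)=\Pi_j(-s)^r\). Expansion in Legendre polynomials gives \(|N(-s)|\le C^{j+1}\int_1^2|N|\,dt\) with an absolute \(C\). The denominator is at most \(4^{j+2}\) on \([1,2]\).

Let \(e_j=\exp(-A4^j)\), where \(A\) is a sufficiently large absolute constant. When operation \(j+1\) is announced, choose \(s_{j+1}=s_j\pm e_{j+1}\) so that \(-s_{j+1}\) is at distance at least \(e_{j+1}\) from the zero of \(\omega_{j+1}\), if there is one. For large \(A\), all \(s_j\) lie in \([\frac12,\frac32]\) and \(\sum_{l>i}e_l\le e_i/2\).

It follows that \(|\omega_i(-s_l)|\ge e_i/10\) for \(l\ge i\). If the slope of \(\omega_i\) is at least \(\frac15\), this comes from the distance to its zero, and otherwise \(\omega_i(-s_l)\ge\frac12\). Hence
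\[
|\Pi_j(-s_l)|\ge10^{-j}\exp(-A4^{j+1}/3),\qquad l\ge j. \tag{23}
\]

Apply (22) with \(r=2\) and the Hahn–Banach theorem. There is a function \(\varphi\) with \(|\varphi|\le1\) which annihilates all \(p/\Pi_j^2\) with \(\deg p\le2j\), and for which
\[
\int_1^2(t+s_{j+1})^{-2}\varphi\,dt\ge c^{j+1}\Pi_j(-s_{j+1})^2.
\]
Set \(w_{j+1}=w_j+\tau_j\varphi\), choosing \(\tau_j\) so that (21) holds for \(w_{j+1}\) and \(s_{j+1}\). The left side of (21) is 1-Lipschitz in \(s\in[\frac12,\frac32]\). By (23), for large \(A\),
\[
|\tau_j|\le c^{-j-1}100^j\exp(-A4^{j+1}/3)\le2^{-j-2}.
\]
Thus every \(w_j\) belongs to the family. No previously computed scalar product has changed, so the run is consistent with the latest weight.

If the method stops after \(n\) operations with a feasible point \(x\), then (13), (22) with \(r=1\), and (23) give
\[
q_0(x)-q^*\ge\tfrac14\Bigl(\int_1^2|x-x^*|\,dt\Bigr)^2\ge\exp(-C'4^n),
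\]
with an absolute \(C'\). Therefore \(n\ge\log_4\ln(1/\varepsilon)-O(1)\). \(\square\)

## 4. Example

We apply the results to the control problem of [4]. Let
\[
\dot y=A(t)y+B(t)v,\qquad y(0)=y^0,\qquad y(t)\in\mathbb R^n,\quad v(t)\in\mathbb R^l,
\]
\[
q_i(y,v)=\frac12\int_0^T\bigl[y^\top W_i(t)y+v^\top R_i(t)v\bigr]dt+b_i,\qquad i=0,\dots,m,
\]
with \(b_0=0\). All matrices are continuous in \(t\). The weights \(W_i,R_i\) are symmetric and nonnegative definite, and \(W_0,R_0\) are positive definite. The space \(H\) consists of square integrable pairs \((y,v)\), and \(X\) consists of the trajectories with zero initial state.

Let \(x_0\) be any strictly feasible trajectory. It need not be close to the central trajectory. If \(q_0(x_0)=0\), it is optimal. Otherwise divide \(q_0\) by \(q_0(x_0)\), and divide \(q_i\) by \(-q_i(x_0)\) for \(i\ge1\). Accuracy is measured after this scaling. The operator \(Q_0\) is coercive, and (12) holds for any \(\chi\ge1\) with
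\[
W_i(t)\preceq\chi W_0(t),\qquad R_i(t)\preceq\chi R_0(t),\qquad t\in[0,T],\quad i=1,\dots,m.
\]

The algorithms invert only the operators \(\Gamma_\lambda\). Put \(W=W_0+\sum\lambda_iW_i\) and \(R=R_0+\sum\lambda_iR_i\), and solve the Riccati equation
\[
\dot K+A^\top K+KA-KBR^{-1}B^\top K+W=0,\qquad K(T)=0.
\]
If the right-hand side is the projection of \((z_1,z_2)\) onto \(X\), the solution \((y,v)\in X\) is found from
\[
\dot\psi=-(A-BR^{-1}B^\top K)^\top\psi+z_1-KBR^{-1}z_2,\qquad\psi(T)=0,
\]
\[
v=R^{-1}\bigl(z_2-B^\top(Ky+\psi)\bigr),\qquad \dot y=Ay+Bv,\qquad y(0)=0.
\]
Thus a step involves one standard LQ problem with at most \(m+1\) right-hand sides, as in [4]. A whole subspace iteration needs at most two Riccati equations. We obtain three consequences.

(a) By Corollary 3.1 with \(d=m\), the problem can be solved with \(O(m[\chi^2\ln(2m\chi)+\ln\ln(3/\varepsilon)])\) Riccati equations. The auxiliary problems are convex and have size polynomial in \(m\).

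(b) Suppose that \(W_i,R_i\), \(i\ge1\), are constant. The map \(M\nu=(\sum\nu_iW_i,\sum\nu_iR_i)\) satisfies (3). Hence Corollary 3.1 and Theorem 3.1 apply with
\[
d=\min\{m,\ n(n+1)/2+l(l+1)/2\}.
\]

(c) For time-dependent weights with at most \(k\) active constraints, Theorem 3.3 applies. For fixed \(k\) and \(\chi\), the expected number of steps is of order at most \(\ln(2m)\ln\ln(3/\varepsilon)\).

## 5. Concluding Remarks

We have shown that, under the hypotheses of [4], the infinite-dimensional work needed for convex quadratic programming with quadratic constraints is polynomial in \(m\) and \(\ln\ln(1/\varepsilon)\). For coercive problems with bounded \(m\) and \(\chi\), the exact worst-case order for admissible methods is \(\ln\ln(1/\varepsilon)\).

Two questions remain open. Without a bound on \(\chi\), our upper estimate contains the square of the double logarithm, while the lower bound contains its first power. Also, the outer iteration enumerates a grid whose size is exponential in \(d\), and we do not know whether (17) can be attained with finite-dimensional work polynomial in \(m\) and \(L\).
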